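# Exact posterior contraction rates in identifiable low-rank latent-cluster regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent-cluster regression estimates subgroup-specific effects on binary, count and continuous outcomes. Huang and Kang (2026) state that identifiability and separation give posterior contraction at rate $\sqrt{\log n/n}$ for the coefficients and their singular subspaces. We show that this is false when identifiability is read at the true parameter, and we determine what happens instead.

Suppose that the dimensions are fixed, the design is bounded, the order and ranks are correctly specified, the prior density is locally bounded above and below, and the posterior is consistent. Then the best polynomial contraction exponent is $1/2$, $1/4$, or a rational number in $(0,1/6]$. Each of these values is attained, without logarithmic factors and with a matching lower bound for all estimators, by two separated logistic regressions on a finite design. The proof rests on a universality theorem: by choice of design, this model reproduces the growth of any real analytic map at an isolated zero.

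Moreover, any mixture of two logistic regressions with $p\ge3$ predictors and linearly independent slopes has a finite design that identifies it at the exact rate $n^{-1/2^{p-1}}$. For this model on integer designs of bounded $\ell_1$ norm, the worst positive exponent is $2^{-\Theta(p)}$.

## 1 Introduction

Health studies often use mixtures of regressions to describe subgroups that respond differently to the same predictors. The conclusions rest on the cluster-specific coefficients, whereas general Bayesian theory controls the distribution of the responses. Passing from one to the other is delicate for a binary outcome. At each predictor value the data reveal only the average of the success probabilities, so the clusters must be recovered from the way this average varies over the design.

Huang and Kang [1] study a low-rank mixture of Gaussian, Bernoulli and negative binomial regressions. Their Theorem 5.2 gives contraction in Hellinger distance. Their Theorems 5.3 and 5.4 transfer that rate to the parameters and to the predictor-side subspaces. The transfer asserts that identifiability and separation make the Hellinger distance dominate a multiple of the parameter distance. That inequality also needs nonsingular Fisher information. We ask which rates the stated assumptions actually permit.

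We make three contributions. First, for correctly specified order and ranks, a locally regular prior and a consistent posterior, we show that the set of possible contraction exponents is exactly
$$
\mathcal G=\{\tfrac12,\tfrac14\}\cup\bigl(\mathbb Q\cap(0,\tfrac16]\bigr).
$$
Second, we prove that two equally weighted, separated clusters with rank one and a single binary outcome are universal. For every analytic map with an isolated zero, some finite design makes the Hellinger distance comparable to the norm of that map, apart from regular coordinates. Third, we show that with two clusters the exponent can be exponentially small in the number of predictors, and that this order is sharp for integer designs of bounded $\ell_1$ norm.

Section 2 reviews earlier work, Section 3 describes the model and the designs, and Section 4 states the results. Section 5 discusses their scope.

## 2 Related Work

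Identifiability of regression mixtures depends on the design [2, 3]. The closest work on rates is that of Do, Do and Nguyen [4]. They obtain a linear inverse bound under first-order identifiability, verify that condition for two logistic regressions in their setting, and exhibit its failure for certain negative binomial mixtures. Our designs preserve identifiability while violating the first-order condition in a prescribed way.

Slow rates in mixtures are usually caused by colliding components [5, 6] or by differential identities of the kernel, as in the analysis of Ho and Nguyen [7]. For separated product mixtures, Gordon et al. [8] obtain root-$n$ estimation with constants exponential in the number of components. In our main examples the kernel is fixed, there are two components, and they stay apart. The singularity comes entirely from the design.

Rotnitzky et al. [9] derive rates $n^{-1/(2s)}$, with $s$ an integer, when the information has nullity one. Our treatment of posterior integrals by resolution of singularities follows Watanabe [10]. Arithmetic restrictions on Łojasiewicz exponents in fixed dimension appear in [11, 12].

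The constructions borrow several ideas. Universality theorems for other objects are due to Mnëv [13] and Vakil [14]. Repeated squaring is the standard source of large Łojasiewicz exponents [15]. Generating polynomials from a nonpolynomial ridge function comes from neural network approximation [16]. Lemma A.3 is a finite-grid version of uniqueness arguments for sigmoid networks [17, 18].

## 3 A Latent-Cluster Low-Rank Model and a Family of Designs

### 3.1 Likelihood and prior

We observe $n$ independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R^q$, where $X\sim P_X$ and
$$
f_\theta(y\mid x)=\sum_{k=1}^K\pi_k\prod_{j=1}^q f_j\bigl(y_j;\eta_{kj}(x),\psi_j\bigr),\qquad
\eta_k(x)=\mu_k+B_k^\top x,\qquad \operatorname{rank}B_k\le r_{\max}.
$$
Each $f_j$ is Gaussian, Bernoulli-logit or negative binomial-logit. The variance or size $\psi_j$ is shared by the clusters. We write $\sigma(u)=1/(1+e^{-u})$.

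Our examples use the prior of [1] with $K=2$, $r_{\max}=1$ and any fixed hyperparameters. The weights are Dirichlet, the intercepts Gaussian, the variances inverse gamma and the sizes gamma. Each $B_k$ is the outer product of two centered spherical Gaussian vectors whose common precision is a product of gamma variables.

### 3.2 Designs built from a grid and probes

For one binary outcome, the *standard truth* is
$$
f_{\theta_0}(1\mid x)=S(x_1,x_2),\qquad S(u_1,u_2)=\pi_0\sigma(u_1)+(1-\pi_0)\sigma(u_2),\qquad 0<\pi_0<1 .
$$
Let $w_0\in\mathbb R^7$ collect the deviations from the truth of the weight, the two intercepts and the four coefficients of $x_1,x_2$. Each remaining predictor has a *pair* $z_i\in\mathbb R^2$ of coefficients, one per cluster, with true value zero.

Our designs spread half their mass uniformly over the grid
$$
\mathcal A=\{-40,\dots,39\}^2\times\{0\}^{p-2}
$$
and the other half over finitely many *probes* $x=(o,\xi)$, where $o\in\mathbb R^2$, $o_1\ne o_2$ and $\xi\in\mathbb R^{p-2}$. The *residual* of a probe is
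$$
S\Bigl(o+\sum_i\xi_iz_i\Bigr)-S(o). \tag{3.1}
$$
When $w_0=0$, this is the error in the success probability at that probe. We specify a design by listing its residuals.

## 4 Theoretical Properties

The design and all dimensions are fixed as $n\to\infty$, and constants may depend on them. Posterior probabilities converge in $P_{\theta_0}$-probability. The proofs are in Appendix A.

### 4.1 Targets and metrics

We use the metrics of [1]. The Hellinger distance between joint laws is $d_H$. Up to equivalence of norms, $d_\Theta$ is the Euclidean parameter distance, minimized over relabelings. The subspace distance $d_{\mathcal S}$ is the Frobenius distance between the projectors onto the column spaces of the $B_k$, also minimized over relabelings. An omitted argument is $(\theta,\theta_0)$.

**Contraction exponent.** Put
$$
\gamma^*=\sup\{g>0:\ \Pi(d_\Theta>n^{-g}\mid\text{data})\to0\}.
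$$

**Exact rate.** The rate is *exactly* $n^{-\gamma}$ if the following hold for both $d=d_\Theta$ and $d=d_{\mathcal S}$.

1. For every $M_n\to\infty$, we have $\Pi(M_n^{-1}n^{-\gamma}\le d\le M_nn^{-\gamma}\mid\text{data})\to1$.
2. There are $c>0$ and $\theta_n\to\theta_0$ such that, for large $n$, every estimator satisfies
$$
\max_{\theta\in\{\theta_0,\theta_n\}}P_\theta\{d(\hat\theta,\theta)\ge cn^{-\gamma}\}\ge\tfrac14 .
$$

**Normal form.** A *germ* will mean a real analytic map $F$ from a neighborhood of $0\in\mathbb R^m$ to $\mathbb R^N$ with an isolated zero at $0$. A design has *normal form* $F$ if the following hold.

- **(N1)** Along any sequence in the parameter space, weak convergence $P_\theta\Rightarrow P_{\theta_0}$ implies $d_\Theta\to0$.
- **(N2)** In some analytic coordinates $(t,w)$ centered at $\theta_0$,
$$
d_H\asymp|F(t)|+|w|,\qquad |t|\lesssim d_{\mathcal S}\lesssim d_\Theta\asymp|t|+|w| .
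$$

### 4.2 Assumptions

The conditions of [1] are as follows. In fixed dimension their rate is $\varepsilon_n\asymp\sqrt{\log n/n}$.

- **(B1)** The design is bounded and $E[XX^\top]$ is nonsingular.
- **(B2)** The true ranks are at most $r_{\max}$.
- **(B3)** The true weights are positive, and distinct true components are at positive Hellinger distance.
- **(B4)** The coordinate likelihoods are smooth, with information bounded above and below on compact sets.
- **(B5)** If $P_\theta=P_{\theta_0}$, then $\theta$ is a relabeling of $\theta_0$.
- **(B6)** The prior charges every neighborhood of $\theta_0$. Outside prior mass $e^{-cn\varepsilon_n^2}$, the Hellinger $\varepsilon_n$-entropy is $O(n\varepsilon_n^2)$.
- **(B7)** Each $B_{0k}$ has a positive singular value gap at its rank.

We also use two further conditions.

- **(R)** Every $B_{0k}$ has rank $r_{\max}$, so the parameter space is an analytic manifold near $\theta_0$. Near $\theta_0$ and its relabelings, the prior has a density on this manifold that is bounded above and away from zero.
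- **(C)** The posterior is consistent in $d_\Theta$.

**Remark (the reading of (B5)).** In [1], (B5) is written for two unspecified parameters. Required of all pairs, it never holds for $K\ge2$, because weight can be moved between equal components. With a Bernoulli coordinate it also fails for distinct components: give that coordinate zero slopes and let two clusters differ only in its intercept. We therefore impose it at the truth, against all competitors. Our finite designs satisfy the stronger property (N1).

### 4.3 The possible contraction rates

**Theorem 4.1 (Restrictions on the exponent).** Assume (B1)–(B5), (R) and (C), with any $K,p,q$ and any response types. Then $\gamma^*\in\mathcal G$. Moreover, $\gamma^*=1/2$ if and only if the Fisher information at $\theta_0$ is nonsingular.

**Theorem 4.2 (Universality).** For every germ $F$ there are a dimension $p$ and a finite design for which the standard truth with $\pi_0=1/2$ has normal form $F$. Conditions (B1)–(B7), (R) and (C) hold. The separation in (B3) and the gaps in (B7) are bounded below by absolute constants.

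**Theorem 4.3 (Every exponent occurs).** For every $\gamma\in\mathcal G$, one of the designs in Theorem 4.2 has rate exactly $n^{-\gamma}$.

For $\gamma<1/2$, the posterior probabilities that Theorems 5.3 and 5.4 of [1] assert to vanish therefore tend to one.

### 4.4 Dependence on the number of predictors

**Theorem 4.4 (Exponentially small exponents).** Consider two clusters, one binary outcome, $p\ge3$ and the prior of Section 3.1.

(a) Let $\theta_0$ have positive weights and linearly independent $B_{01},B_{02}$. There is a design on $O(p)$ points for which (B1)–(B7), (R) and (C) hold and the rate is exactly
$$
n^{-1/2^{p-1}} .
$$
For the standard truth with $\pi_0=1/2$, the design lies in $\{x\in\mathbb Z^p:\|x\|_1\le80\}$.

(b) If a design lies in $\{x\in\mathbb Z^p:\|x\|_1\le L\}$ and (B1)–(B5), (R) and (C) hold, then
$$
\gamma^*\ge\frac1{(4L+5)^{2p+3}+1}.
$$

Thus, for fixed $L\ge80$, the worst exponent in (b) is $2^{-\Theta(p)}$. At $p=40$, the dimension simulated in [1], part (a) gives the exponent $2^{-39}$. Part (a) applies to almost every $\theta_0$, so assuming a generic parameter does not give a guarantee valid for all designs.

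### 4.5 Mixed outcomes and continuous predictors

**Proposition 4.5.** Theorems 4.2, 4.3 and 4.4(a) remain true after adding any Gaussian, Bernoulli or negative binomial outcomes whose true laws depend on neither the cluster nor $x$. The parameters of these outcomes are treated as unknown.

**Proposition 4.6.** Let $P_X$ have a density and compact support. Take two equally weighted clusters and two binary outcomes, with true predictors $(x_1,x_1)$ and $(-x_1,-x_1)$, and use the prior of Section 3.1. Then (B1)–(B7) hold, but the posterior does not contract in $d_\Theta$ at rate $n^{-g}$ for any $g>1/4$.

## 5 Discussion and Conclusion

Identifiability and separation give no dimension-free polynomial rate for cluster-specific effects, even with two clusters and rank one. Under (R) and (C), nonsingular information is precisely the missing condition. When it holds, Lemma A.2 recovers the classical rate $n^{-1/2}$. Our examples do not contradict the Hellinger contraction theorem of [1].

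The results have limits. The slow designs are constructed for the purpose, and we do not claim that they are typical. Universality is proved for equal weights. The alternatives $\theta_n$ in the estimator bound need not themselves satisfy (B5), although the posterior bounds hold at the identifiable truth. We have not determined the base of the exponential in Theorem 4.4, the exponents possible under overfitted ranks, or which members of $\mathcal G$ occur for designs with a density.

## Appendix A. Proofs for Section 4

### A.1 Step 0: Laplace integrals at an isolated zero

For a germ $F$ and fixed $c>0$, let $\nu_n$ have density proportional to $e^{-cn|F(t)|^2}$ on a small neighborhood of $0$. Changing the neighborhood contributes only exponentially small terms.

**Lemma A.1.** There are positive rationals $\alpha=\alpha(F)$ and $\gamma(F)\ge1/(2\alpha)$ with the following properties. None of the exponents depends on $c$.

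(a) $|F(t)|\gtrsim|t|^\alpha$ near $0$, and $|F(t)|\asymp|t|^\alpha$ along a path ending at $0$.

(b) The normalizing constant of $\nu_n$ has order $n^{-\lambda}(\log n)^{\kappa-1}$ for some $\lambda,\kappa$.

(c) $\nu_n(|t|>n^{-g})$ tends to zero if $g<\gamma(F)$ and stays bounded away from zero if $g>\gamma(F)$. If $DF(0)=0$, then $\gamma(F)\le1/4$.

(d) There are $\lambda_*,\kappa_*$ such that, for every sufficiently large integer $k$,
$$
\int|t|^{2k}e^{-cn|F|^2}dt\asymp n^{-k/\alpha-\lambda_*}(\log n)^{\kappa_*-1}.
$$

*Proof.* Apply Hironaka's simultaneous resolution theorem [10, Chapter 2] to $|t|^2$ and $|F|^2$. It gives finitely many analytic charts $\varphi:[0,1]^m\to\mathbb R^m$, injective on $(0,1]^m$, whose images together form a small neighborhood of $0$. In each chart,
$$
|\varphi(u)|\asymp u^a,\qquad |F(\varphi(u))|\asymp u^b,\qquad|\det D\varphi(u)|\asymp u^h
$$
for nonnegative integer multi-indices $a,b,h$. Since the zero is isolated, $a_j>0$ exactly when $b_j>0$. Only these indices matter below.

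Let $\alpha$ be the maximum of $b_j/a_j$ over all charts. Then (a) holds, with the path obtained by sending a maximizing coordinate to zero.

In one chart put $\lambda_j=(h_j+1)/(2b_j)$ and $\lambda=\min_j\lambda_j$. Call the $\kappa$ minimizing indices *critical*. Substitute $y_j=-2b_j\log u_j$, and replace one critical coordinate by $s=\sum_jy_j-\log n$. The measure $e^{-cnu^{2b}}u^hdu$ then has density proportional to
$$
n^{-\lambda}\exp(-ce^{-s}-\lambda s)\prod_{j\text{ noncritical}}e^{-(\lambda_j-\lambda)y_j}.
$$
The other $\kappa-1$ critical coordinates range over a simplex of side $\log n+s-\sum_{\text{noncritical}}y_j$. By dominated convergence, the mass has order $n^{-\lambda}(\log n)^{\kappa-1}$. After normalization, the noncritical $y_j$ are tight, and the critical $y_j/\log n$ converge jointly to the uniform law on the unit simplex. Summing over charts proves (b).

Next,
$$
-\frac{\log|t|}{\log n}=\sum_j\frac{a_j}{2b_j}\frac{y_j}{\log n}+o(1).
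$$
Hence (c) holds with $\gamma(F)$ equal to the least $a_j/(2b_j)$ among the critical indices of the charts whose mass has the largest order. If $DF(0)=0$, then $b_j\ge2a_j$, so $\gamma(F)\le1/4$.

The factor $|t|^{2k}$ replaces $\lambda_j$ by $\lambda_j+ka_j/b_j$. For large $k$, the minimizers over all charts are the indices with $a_j/b_j=1/\alpha$ that have the least $\lambda_j$. They do not depend on $k$, which proves (d). ∎

### A.2 Step 1: The posterior is controlled by a Laplace integral

We identify relabeled parameters and work in a chart centered at $\theta_0$.

**Lemma A.2.** Assume (B1)–(B5) and (R). Then $d_H\asymp|G(\theta)|$ for some germ $G$. Assume also (C), and suppose that $d_H\asymp|F(t)|+|w|$ in analytic coordinates $(t,w)$. Then, for any Borel sets $A_n$:

(a) if $\nu_n(A_n)\to0$ for every $c$, then $\Pi(t\in A_n\mid\text{data})\to0$;

(b) if $\liminf\nu_n(A_n)>0$ for every $c$, then $\Pi(t\in A_n\mid\text{data})\not\to0$;

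(c) $\Pi(|w|>M_nn^{-1/2}\mid\text{data})\to0$ whenever $M_n\to\infty$.

*Proof.* Write $f_0,P_0,E_0$ for the true density, law and expectation. Let $T(y)$ be the sum of the squared Gaussian coordinates and the count coordinates. On a complex neighborhood of $\theta_0$, each component log-density is holomorphic with gradient $O(1+T)$, uniformly over the design. Choose $\epsilon>0$ with $E_0e^{3\epsilon T}<\infty$. On a smaller neighborhood,
$$
|f_\theta/f_0|\lesssim e^{\epsilon T},\qquad\text{and}\qquad f_\theta/f_0\gtrsim e^{-\epsilon T}\ \text{ for real }\theta .
$$
Hence $H(\theta)=E_0[(f_\theta/f_0-1)^2e^{\epsilon T}]$ is analytic. So is $G_A(\theta)=P_\theta(A)-P_0(A)$ for every event $A$.

The ring of convergent power series is Noetherian. The ideal generated by all the $G_A$ is therefore generated by finitely many of them, say $G=(G_{A_1},\dots,G_{A_J})$. We claim that
$$
|G|^2\lesssim d_H^2\le\int\frac{(f_\theta-f_0)^2}{f_\theta}\lesssim H\lesssim|G|^2 . \tag{A.1}
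$$
Only the last inequality needs proof. The curve selection lemma [19] says that a point in the closure of a semianalytic set is the endpoint of an analytic arc in that set. If the inequality fails, apply the lemma to $\{(\theta,\delta):|G|^2<\delta H\}$. This gives an arc $\theta(s)\to\theta_0$ on which $H>0$ and $|G|^2=o(H)$.

Let $s^kg(x,y)$ be the first Taylor term of $f_{\theta(s)}/f_0-1$ that is not almost surely zero. Cauchy's estimates bound the remainder by $O(s^{k+1}e^{\epsilon T})$. Thus $H\asymp s^{2k}$, and $|G_A|\asymp s^k$ for $A=\{g>0\}$ or $A=\{g<0\}$. This contradicts $|G_A|\lesssim|G|$ and proves (A.1). The zero of $G$ is isolated by (B5).

Let $L_n(\theta)$ be the likelihood ratio, and let $U_n$ be deterministic subsets of the chart. Let $\Omega_M$ be the event that the empirical frequencies of $A_1,\dots,A_J$ are within $M/\sqrt n$ of their $P_0$-probabilities. Then $P_0(\Omega_M^c)\le J/M^2$, and Hoeffding's inequality gives $P_\theta(\Omega_M)\le e^{2M^2}e^{-n|G|^2/J}$. Fubini's theorem and Markov's inequality yield
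$$
\int_{U_n}L_n\,d\Pi=O_P\Bigl(\int_{U_n}e^{-n|G|^2/J}d\Pi\Bigr). \tag{A.2}
$$

By (A.1), $E_0[1/L_n]\le1/g_n$, where $g_n=e^{-Cn|G|^2}$ for some $C$. The Cauchy–Schwarz inequality gives
$$
\Bigl(\int_{U_n}g_n\,d\Pi\Bigr)^2\le\int_{U_n}L_n\,d\Pi\int_{U_n}\frac{g_n^2}{L_n}\,d\Pi .
$$
The last integral has expectation at most $\int_{U_n}g_n\,d\Pi$. Therefore
$$
\int_{U_n}e^{-Cn|G|^2}d\Pi=O_P\Bigl(\int_{U_n}L_n\,d\Pi\Bigr). \tag{A.3}
$$

By (C), we may condition the posterior on a product neighborhood in $(t,w)$. On it, the prior is comparable to Lebesgue measure and $|G|^2\asymp|F|^2+|w|^2$. By Lemma A.1(b), the order of $\int e^{-cn(|F|^2+|w|^2)}$ does not depend on $c$. Applying (A.2) and (A.3) to the numerator and denominator of the posterior proves (a)–(c). ∎

### A.3 Step 2: The grid fixes the weights and the labels

**Lemma A.3.** If $f_\theta(1\mid\cdot)\to S$ on $\mathcal A$ along a sequence, then $w_0\to0$ after relabeling. For small $w_0$, we have $\max_{\mathcal A}|f_\theta(1\mid\cdot)-S|\asymp|w_0|$.

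*Proof.* Restrict $\eta_1,\eta_2$ to the plane of the grid. Pass to a subsequence on which the weight converges to some $\pi\in[0,1]$. We may also assume that each $\eta_k$ either converges, or diverges with $\eta_k/\|\eta_k\|$ tending to a nonzero affine function.

Cut the grid into 25 squares of $16\times16$ points. A line meets at most nine of these squares, so some square avoids the zero sets of the normalized limits. On that square,
$$
S=\pi g_1+(1-\pi)g_2, \tag{A.4}
$$
where $g_k$ is a logistic function of an affine form if $\eta_k$ converges, and a constant otherwise.

Clearing denominators in (A.4) gives a real exponential sum with at most 16 terms. In one variable, such a sum vanishes identically if it has 16 zeros. Applying this to rows and then to columns extends (A.4) to $\mathbb R^2$.

The gradients of $S$ span $\mathbb R^2$. Hence $0<\pi<1$, and $g_k=\sigma(\eta_k)$ with linearly independent slope vectors $(c_k,d_k)$. The mixed derivative of (A.4) is
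$$
\pi c_1d_1\sigma''(\eta_1)+(1-\pi)c_2d_2\sigma''(\eta_2)=0 .
$$
Since $\eta_1,\eta_2$ are coordinates on the plane, $c_1d_1=c_2d_2=0$. After relabeling, $\eta_k$ depends only on $x_k$, and
$$
\pi c_1\sigma'(\mu_1+c_1x_1)=\pi_0\sigma'(x_1).
$$
The sign and decay rate give $c_1=1$, the location of the maximum gives $\mu_1=0$, and then $\pi=\pi_0$. The second cluster is treated in the same way. This proves the first claim.

A null vector of the derivative in $w_0$ gives, on $\mathcal A$,
$$
\dot\pi\{\sigma(x_1)-\sigma(x_2)\}+\sigma'(x_1)\ell_1(x)+\sigma'(x_2)\ell_2(x)=0
$$
with affine $\ell_1,\ell_2$. After clearing denominators, this is in each variable $u$ a combination of $e^{ju}$ and $ue^{ju}$ for $j=0,1,2$. A nonzero such combination has at most five zeros, so the identity holds on $\mathbb R^2$. Letting $x_1=-x_2\to\infty$ gives $\dot\pi=0$. Letting $x_2\to\infty$ with $x_1$ fixed gives $\ell_1=0$, and then $\ell_2=0$. The derivative is therefore injective. ∎

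**Lemma A.4.** Let $R(z)$ be the vector of residuals of a design from Section 3.2. Suppose that:

(i) $R(z)\to0$ implies $z\to0$;

(ii) $|R|\asymp|F(t)|+|w_1|$ in analytic coordinates $(t,w_1)$ near $z=0$, where each $t_i$ is the first entry of a pair.

Then the design has normal form $F$, and (B1)–(B7), (R) and (C) hold.

*Proof.* On a finite design, $d_H$ is comparable to the largest error in a success probability. Since $\sigma$ is bounded and Lipschitz, the error at a probe is its residual plus $O(|w_0|)$, uniformly in $z$. Lemma A.3 now gives (N1), and locally $d_H\asymp|w_0|+|R(z)|$. The $t_i$ are coordinates of $B_1$ orthogonal to $B_{01}$, so $|t|\lesssim d_{\mathcal S}$. The projectors are smooth near $\theta_0$, so $d_{\mathcal S}\lesssim d_\Theta$. Thus (N2) holds with $w=(w_0,w_1)$.

Property (N1) implies (B5). Identifiability forces the design to span $\mathbb R^p$ affinely, which gives (B1). Conditions (B2) and (B4) are immediate. The grid alone gives (B3), and both gaps in (B7) equal one.

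Under the prior, $B_k=s\,uv^\top$, where $u,v$ are uniform unit vectors independent of $s$, and $s$ has a continuous positive density on $(0,\infty)$. The other parameters also have continuous positive densities. This gives (R).

For (B6), bound the coefficients, the $\psi_j$ and the $1/\psi_j$ by $n^C$. Taking $C$ large makes the excluded prior mass smaller than any prescribed power of $1/n$. On this sieve the component informations are polynomially bounded, so the entropy is $O(\log n)$. The arguments for (R) and (B6) apply to any response types and any bounded design.

Finally, Schwartz's theorem [20] gives weak posterior consistency whenever the prior charges every Kullback–Leibler neighborhood of the truth. That hypothesis follows from (A.1) and (R). Property (N1) then gives (C). ∎

### A.4 Step 3: Two probes compute a nonlinear function

Take $\pi_0=1/2$, and write $\mathbf 1=(1,1)$ and $\mathbf d=(1,-1)$. Define the analytic function $\Phi$ on $\mathbb R$ by
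$$
\sigma(\Phi(t)+t)+\sigma(\Phi(t)-t)=3/2 .
$$
Since $|t|<\Phi(t)\le|t|+\log3$, it is not a polynomial. Each derivative therefore has only countably many zeros. Fix $t_*>0$ with $\Phi^{(k)}(t_*)\ne0$ for all $k\ge1$, and put
$$
\phi(t)=\Phi(t_*+t)-\Phi(t_*),\qquad o_\pm=\Phi(t_*)\mathbf 1\pm t_*\mathbf d .
$$

Let $\zeta$ be a linear combination of existing pairs. A *unit* with input $\zeta$ consists of a new predictor, whose pair $y$ is called the output, and two probes with residuals
$$
S(o_++y+\zeta)-\tfrac34,\qquad S(o_-+y-\zeta)-\tfrac34 . \tag{A.5}
$$

**Lemma A.5.** The Jacobian of (A.5) in $y$ is invertible at the origin. Both residuals vanish at $\zeta=t\mathbf d$, $y=\phi(t)\mathbf 1$. There is an absolute constant $C_0$ such that, along any sequence on which both residuals tend to zero:

(a) eventually $\min_k\zeta_k\le C_0$, and $y_k\ge|\zeta_k|-C_0$ for $k=1,2$;

(b) if $\zeta\to t\mathbf d$ with $t>-t_*$, then $y\to\phi(t)\mathbf 1$.

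*Proof.* The Jacobian has rows $(A,B)/2$ and $(B,A)/2$, where
$$
0<A=\sigma'(\Phi(t_*)+t_*)<B=\sigma'(\Phi(t_*)-t_*).
$$
It is therefore invertible. The second assertion is the definition of $\Phi$.

Put $Y=\Phi(t_*)\mathbf 1+y$ and $W=t_*\mathbf d+\zeta$, so that $S(Y\pm W)\to3/4$. Since
$$
\sigma(\min u)\le S(u)\le\{1+\sigma(\min u)\}/2,
$$
eventually $-1\le\min(Y\pm W)\le2$. Hence $Y_k\ge|W_k|-1$. Also,
$$
2\ge\min(Y+W)\ge\min(Y-W)+2\min W\ge-1+2\min W .
$$
This proves (a).

For (b), put $\tau=t_*+t>0$ and take any subsequential limit $Y\in[-\infty,\infty]^2$. Then
$$
\sigma(Y_1+\tau)+\sigma(Y_2-\tau)=\sigma(Y_1-\tau)+\sigma(Y_2+\tau)=3/2 .
$$
Each term is at least $1/2$, so $Y_1,Y_2\ge\tau$. The function $u\mapsto\sigma(u+\tau)-\sigma(u-\tau)$ is strictly decreasing on $[0,\infty]$ and takes equal values at $Y_1$ and $Y_2$. Thus $Y_1=Y_2=\Phi(\tau)$. ∎

### A.5 Proof of Theorem 4.1: restrictions on the exponent

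Take $G$ from Lemma A.2. Since $d_H\asymp|G|$, the matrix $DG(0)$ and the Fisher information have the same kernel. Let $m$ be its dimension. If $m=0$, Lemma A.2 with $F(t)=t$ and no $w$ gives $\gamma^*=1/2$.

Let $m\ge1$. Choose a maximal set of components of $G$ with independent gradients as coordinates $w$, and complete them by $t\in\mathbb R^m$. Then $|G|\asymp|F(t)|+|w|$, where $F(t)=G(t,0)$ and $DF(0)=0$. By Lemmas A.1 and A.2, $\gamma^*=\gamma(F)$ is a rational number in $(0,1/4]$.

Suppose that $1/6<\gamma^*<1/4$. Let $Q$ be the quadratic part of $F$, and take $c=1$ in $\nu_n$. For $|t|\le n^{-1/6}$ we have $\sqrt n\,|F-Q|=O(1)$, so
$$
e^{-2n|Q|^2}\lesssim e^{-n|F|^2}\lesssim e^{-n|Q|^2/2}. \tag{A.6}
$$
By Lemma A.1(c), the variable $g=-\log|t|/\log n$ has nonvanishing $\nu_n$-probability in every neighborhood of $\gamma^*$. If $Q$ had no zero on the unit sphere, (A.6) would make this probability smaller than any power of $1/n$. So $Q$ has such a zero.

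The chart calculation in Lemma A.1(b) does not require an isolated zero. Applied on the sphere, it gives
$$
\int_{S^{m-1}}e^{-s|Q(\omega)|^2}d\omega\asymp s^{-\lambda'}(\log s)^{\kappa'-1}\qquad(s\to\infty),
$$
with $\lambda'=0$ and $\kappa'=1$ if $Q\equiv0$. By (A.6) and polar coordinates, the density of $g$ is comparable to
$$
C_n\,n^{(4\lambda'-m)g},
$$
uniformly on compact subsets of $(1/6,1/4)$. Here $C_n$ does not depend on $g$.

For small $\delta$, compare the intervals of radius $\delta$ centered at $\gamma^*$ and at $\gamma^*\pm3\delta$. If $4\lambda'\ne m$, one outer interval would have probability tending to infinity. If $4\lambda'=m$, the left interval would have nonvanishing probability, contrary to Lemma A.1(c). Both cases are impossible. ∎

### A.6 Proof of Theorem 4.2: universality

**Approximating the germ.** Choose an integer $D\ge\alpha(F)$. We have $\phi(0)=0$ and $\phi^{(k)}(0)\ne0$ for $k\ge1$. By inverting a Vandermonde matrix, each $s^k$ with $1\le k\le D$ equals a linear combination of $\phi(s),\dots,\phi(Ds)$ up to $O(s^{D+1})$. Powers of linear forms span the homogeneous polynomials. Hence there are finitely many linear forms $\ell_h$ and vectors $c_h\in\mathbb R^N$ with
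$$
\widetilde F(t):=\sum_hc_h\phi(\ell_h(t))=F(t)+O(|t|^{D+1}).
$$
By Lemma A.1(a), we can choose $\rho>0$ so that the following hold on $[-\rho,\rho]^m$: we have $|\widetilde F|\asymp|F|$, the only zero of $F$ is $0$, and $|\ell_h(t)|<t_*$ for all $h$.

**The design.** Introduce predictors and probes in the following order.

1. Add pairs $z_1,\dots,z_m$, with residuals $S(\mathbf d+z_i)-1/2$. Such a residual vanishes exactly when $z_{i1}+z_{i2}=0$.
2. For each $i$, add a unit with input $(2C_0/\rho)z_i$ and output $v_i$. Then add a unit with input $v_i$ and output $v_i'$.
3. For each $h$, add a unit with input $\ell_h(z_1,\dots,z_m)$ and output $y_h$.
4. For $j=1,\dots,N$, add the residual $S(\mathbf d+\sum_hc_{hj}y_h)-1/2$.

Every residual has the form (3.1). Items 1, 3 and 4 encode the equation $\widetilde F=0$. Item 2 excludes distant solutions, including solutions at infinity.

**Condition (i) of Lemma A.4.** Suppose that all residuals tend to zero. Applying Lemma A.5(a) to both units in item 2 gives, eventually,
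$$
C_0\ge\min_kv_{ik}\ge(2C_0/\rho)\min_k|z_{ik}|-C_0 .
$$
Thus one entry of $z_i$ lies in $[-\rho,\rho]$. Item 1 gives $\sigma(1+z_{i1})-\sigma(1-z_{i2})\to0$. Every subsequence therefore has a further subsequence on which $z_i\to t_i\mathbf d$ for all $i$, with $t\in[-\rho,\rho]^m$.

Lemma A.5(b) gives $y_h\to\phi(\ell_h(t))\mathbf 1$. Item 4 then gives $S(\mathbf d+\widetilde F_j(t)\mathbf 1)=1/2$ for each $j$. Hence $\widetilde F(t)=0$, and so $t=0$. Lemma A.5(b) now shows successively that $y_h$, $v_i$ and $v_i'$ tend to zero.

**Condition (ii) of Lemma A.4.** Let $t_i=z_{i1}$, and let $w_1$ collect the residuals in items 1–3. The Jacobian of $(t,w_1)$ with respect to all the pairs is block triangular with invertible diagonal blocks. So $(t,w_1)$ are analytic coordinates.

On $\{w_1=0\}$ we have $z_i=t_i\mathbf d$ and $y_h=\phi(\ell_h(t))\mathbf 1$. There the residuals in item 4 have norm comparable to $|\widetilde F(t)|$. They are Lipschitz in $w_1$, so $|R|\asymp|F(t)|+|w_1|$.

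Lemma A.4 completes the proof. The constants in (B3) and (B7) come only from the grid and the standard truth. ∎

### A.7 Proof of Theorem 4.3: every exponent occurs

We first construct germs with a prescribed $\alpha(F)$. This does not suffice, because the posterior can ignore a thin region around the extremal path. The second lemma enlarges that region.

**Lemma A.6.** Every noninteger rational $\alpha>3$ equals $\alpha(F)$ for a polynomial germ $F$.

*Proof.* Replacing $F$ by $(t_iF_j)_{i,j}$ multiplies $|F|$ by $|t|$. It therefore suffices to treat $\alpha=3+\epsilon$ with $0<\epsilon<1$. Choose integers $k,l$ such that
$$
\epsilon=\frac12+\frac l{2k},\quad 0\le l<k\qquad\text{(Case 1: }\epsilon\ge\tfrac12),
$$
$$
\epsilon=\frac k{2k+l},\quad k,l\ge1\qquad\text{(Case 2: }\epsilon<\tfrac12).
$$
Put $J=\max(k,l)$. The variables are $x,y_0,\dots,y_J$, together with $v$ in Case 2. The components of $F$ are the cubes of all variables other than $x$, and
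$$
y_0^2-x^3,\qquad y_0y_{i+1}-y_1y_i\ \ (1\le i<J),\qquad x^2y_l .
$$
In Case 1, add the component $y_k-x^2$. In Case 2, add $vy_k-x^3$ and $v^2$.

Let $x\downarrow0$. In Case 1 take $y_i=x^{3/2+i/(2k)}$. In Case 2 take $y_i=x^{3/2-i\epsilon/(2k)}$ and $v=x^{(3+\epsilon)/2}$, noting that $l\epsilon/(2k)=1/2-\epsilon$. Substitution gives $|t|\asymp x$ and $|F|\asymp x^{3+\epsilon}$.

It remains to exclude a sequence of nonzero $t\to0$ with $|F(t)|=o(|t|^{3+\epsilon})$. Along such a sequence, the cubes force $|t|\sim|x|$. The component $y_0^2-x^3$ then forces $x>0$ and $|y_0|\sim x^{3/2}$. The ratios $r_i=y_i/y_0$ satisfy $r_{i+1}=r_1r_i+o(x^\epsilon)$, so
$$
r_i=r_1^i+o(x^\epsilon)(1+|r_1|)^i .
$$

In Case 1, $|r_k|\sim x^{1/2}$. Since $\epsilon\ge1/2$, it follows that $|r_1|\sim x^{1/(2k)}$ and $|r_l|\sim x^{l/(2k)}$. Then $|x^2y_l|\sim x^{3+\epsilon}$, a contradiction.

In Case 2, $v=o(x^{(3+\epsilon)/2})$ and $vy_k\sim x^3$, so $|r_k|\gg x^{-\epsilon/2}$. Thus $|r_1|\to\infty$ and $r_i\sim r_1^i$. Hence $|r_l|\gg x^{\epsilon-1/2}$ and $|x^2y_l|\gg x^{3+\epsilon}$, again a contradiction. ∎

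**Lemma A.7.** Suppose that $\alpha=\alpha(F)>2$. For a sufficiently large integer $k$, define
$$
F^+(t,s)=\bigl(F(t),\,|s|^2-|t|^2\bigr),\qquad s\in\mathbb R^{2k+2}.
$$
Then $\alpha(F^+)=\alpha$. Under the measures $\nu_n$ for $F^+$, both $n^{1/(2\alpha)}|(t,s)|$ and its reciprocal are tight, for every $c$.

*Proof.* If $|s|\ge2|t|$, then $|F^+|\gtrsim|(t,s)|^2$. Otherwise $|F^+|\ge|F(t)|\gtrsim|(t,s)|^\alpha$. The exponent $\alpha$ is attained by following the extremal path of $F$ with $|s|=|t|$.

Work on $\{|t|\le\rho,\ |s|\le2\rho\}$ for small $\rho$. For $j\in\{-1,0,1\}$, the substitution $u=|s|^2$ gives
$$
\int|s|^{2j}e^{-cn(|s|^2-|t|^2)^2}ds\asymp n^{-1/2}\bigl(|t|^2+n^{-1/2}\bigr)^{k+j}.
$$
Put $I_k=\int(|t|^2+n^{-1/2})^ke^{-cn|F|^2}dt$. Since $\alpha>2$, for large $k$ the quantity $n^{-k/2}$ is negligible compared with the integral in Lemma A.1(d). That lemma then gives $I_{k\pm1}/I_k\asymp n^{\mp1/\alpha}$. Consequently,
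$$
\int|(t,s)|^2d\nu_n\lesssim n^{-1/\alpha},\qquad\int|s|^{-2}d\nu_n\lesssim n^{1/\alpha}.
$$
Markov's inequality completes the proof. ∎

*Proof of Theorem 4.3.* Put $\alpha=1/(2\gamma)$. If $\alpha$ is an integer, take $F(t)=t^\alpha$. Otherwise $\alpha>3$, and we take the germ supplied by Lemmas A.6 and A.7, again calling its variable $t$. In both cases $\alpha(F)=\alpha$, and $n^\gamma|t|$ and its reciprocal are tight under $\nu_n$.

Apply Theorem 4.2 to this germ. Lemma A.2(a), (c) and property (N2) give the posterior statement for both metrics.

For the estimator bound, choose $\theta_n$ with $w=0$ and with $t$ on the path of Lemma A.1(a), at distance $\delta n^{-\gamma}$ from zero. For small $\delta$ we have $nd_H^2(\theta_n,\theta_0)\le1/8$. The two sample laws are then within total variation $1/2$. By (N2), the two parameters are separated by a constant multiple of $n^{-\gamma}$ in either metric. Le Cam's two-point argument gives the bound $1/4$. ∎

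### A.8 Proof of Theorem 4.4: dependence on the number of predictors

*Part (a).* An invertible affine change of predictors turns $\theta_0$ into the standard truth. It changes $d_\Theta$ and $d_{\mathcal S}$ by bounded factors, so it preserves normal forms. The verification of the assumptions in Lemma A.4 also applies in the original coordinates, with gaps $|B_{0k}|$. It is therefore enough to construct a design for the standard truth.

Let $m=p-2$. Let $o_1,\dots,o_m$ alternate between $(J+1,J)$ and $(J,J+1)$, where the integer $J\ge0$ is large enough that
$$
c_i:=S(o_i)>\max(\pi_0,1-\pi_0).
$$
For $\pi_0=1/2$, take $J=0$. Consecutive gradients $\nabla S(o_i)$ and $\nabla S(o_{i+1})$ are linearly independent. With $z_{m+1}=0$, use the $2m$ residuals
$$
R_i=S(o_i+z_i)-c_i,\qquad R_i'=S(o_i-z_i+z_{i+1})-c_i .
$$
Direct expansion gives $c_i-S(u)=\sigma(u_1)\sigma(u_2)V_i(u)$, where
$$
V_i(u)=c_ie^{-u_1-u_2}+(c_i-1+\pi_0)e^{-u_1}+(c_i-\pi_0)e^{-u_2}-(1-c_i).
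$$
This function has positive definite Hessian, and $V_i(o_i)=0$.

Suppose that all residuals tend to zero and that $z_{i+1}\to0$. Then $S(o_i\pm z_i)\to c_i$. Since $c_i>\max(\pi_0,1-\pi_0)$, the entries of $o_i\pm z_i$ are bounded below, so $z_i$ is bounded. Any limit $z$ satisfies $V_i(o_i\pm z)=V_i(o_i)=0$, and strict convexity gives $z=0$. Backward induction proves condition (i) of Lemma A.4.

Let $t=z_{11}$, and let $w_1$ collect all residuals except $R_m'$. These are analytic coordinates, because $(t,R_1)$ has invertible Jacobian in $z_1$ and $(R_i',R_{i+1})$ has invertible Jacobian in $z_{i+1}$. On $\{w_1=0\}$ we have $|z_1|\asymp|t|$ and
$$
|S(o_i-z_i)-c_i|\asymp V_i(o_i-z_i)+V_i(o_i+z_i)-2V_i(o_i)\asymp|z_i|^2 .
$$

The map $z_{i+1}\mapsto(R_i',R_{i+1})$ is bi-Lipschitz near zero, uniformly for small $z_i$. Its value at zero is $(S(o_i-z_i)-c_i,0)$. Hence $|z_{i+1}|\asymp|z_i|^2$ on $\{w_1=0\}$, and there
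$$
|R_m'|\asymp|z_m|^2\asymp|t|^{2^m}.
$$
Lemma A.4 gives normal form $t^{2^m}$. As in the proof of Theorem 4.3, the rate is exactly $n^{-1/2^{m+1}}$.

*Part (b).* Use the $2p+3$ coordinates $\pi_1$, $e^{\mu_k}$ and $e^{B_{kl}}$. At a design point, $\sigma(\eta_k)=M_k^+/(M_k^++M_k^-)$ for monomials $M_k^\pm$ of degree at most $L+1$. The error in the success probability is thus a polynomial of degree at most $2L+3$ divided by a positive denominator. Locally, $d_H^2$ is therefore comparable to a polynomial of degree at most $4L+6$ with an isolated zero.

Gwoździewicz [12] proved that a real polynomial of degree $D$ in $N$ variables, with an isolated zero at the origin, has absolute value at least $c|u|^{(D-1)^N+1}$ nearby. So the germ $G$ of Lemma A.2 satisfies $2\alpha(G)\le(4L+5)^{2p+3}+1$. Lemmas A.1 and A.2, applied with $F=G$, give $\gamma^*=\gamma(G)\ge1/(2\alpha(G))$. ∎

### A.9 Proofs of Propositions 4.5 and 4.6

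*Proof of Proposition 4.5.* Let $Y_1$ be the original outcome. Near the truth write $B_k=b_k(1,\rho_k^\top)$. Let $w'$ collect $\rho_1,\rho_2$ and the deviations of the added intercepts and dispersions.

Suppose that $P_\theta\Rightarrow P_{\theta_0}$. The margin of $Y_1$ gives convergence of the original parameters after relabeling. Fix a design point $x$ where the two true predictors of $Y_1$ differ, and an event $E$ for one added outcome. Let $Q_k$ be the law of that outcome in cluster $k$ at $x$, and let $Q_0$ be its true law. With $\Delta_k=Q_k(E)-Q_0(E)$,
$$
\sum_k\pi_k\Delta_k=P_\theta(E\mid x)-Q_0(E),
$$
$$
\sum_k\pi_k\sigma(\eta_{k1}(x))\Delta_k=P_\theta(Y_1=1,E\mid x)-P_\theta(Y_1=1\mid x)\,Q_0(E).
$$
This system is uniformly invertible near the truth. Hence $\Delta_k=O(d_H)$, and $\Delta_k\to0$ when $E$ is a half-line or a single value.

In each response family, the linear predictor and the dispersion are smooth functions of at most three such probabilities. For the Gaussian family, use two values of the distribution function. For the negative binomial family, use the masses at $0,1,2$.

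The admissible points $x$ include all probes and all off-diagonal grid points, so they span $\mathbb R^p$ affinely. Thus $w'\to0$ and $|w'|\lesssim d_H$. Also, $d_H$ is at least the Hellinger distance for $(X,Y_1)$, and at most that distance plus $C|w'|$. The normal form is therefore unchanged, with $w'$ appended to $w$. The remaining arguments apply as before. ∎

*Proof of Proposition 4.6.* Among (B1)–(B7) and (R), only (B5) needs a new argument. Under the truth, both success probabilities equal $1/2$, and the conditional covariance is $\frac14\tanh^2(x_1/2)$. By analyticity, a parameter with the same law satisfies these identities on all of $\mathbb R^p$.

Some outcome $j$ then has nonconstant predictors. Comparing ranges in
$$
\pi_1\sigma(\eta_{1j})=\tfrac12-\pi_2\sigma(\eta_{2j})
$$
gives $\pi_1=1/2$. Hence $\eta_{2j}=-\eta_{1j}$ for both outcomes, and
$$
\tanh(\eta_{11}/2)\tanh(\eta_{12}/2)=\tanh^2(x_1/2).
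$$
The double zero on $\{x_1=0\}$ forces $\eta_{1j}=c_jx_1$. The first two Taylor coefficients give $c_1c_2=1$ and $c_1^2+c_2^2=2$. Thus $c_1=c_2=\pm1$, which proves (B5).

Along the rank-one path $(c_1,c_2)=(e^s,e^{-s})$, the law is an even function of $s$. The Fisher information is therefore singular. Either (C) fails, or Theorem 4.1 gives $\gamma^*\le1/4$. The claim follows in both cases. ∎

## References

1. H.-H. Huang and S. Kang. Bayesian low-rank latent-cluster regression for mixed health outcomes. arXiv:2605.11935, 2026.
2. D. A. Follmann and D. Lambert. Identifiability of finite mixtures of logistic regression models. *J. Statist. Plann. Inference* 27, 1991.
3. C. Hennig. Identifiability of models for clusterwise linear regression. *J. Classification* 17, 2000.
4. D. Do, L. Do and X. Nguyen. Strong identifiability and parameter learning in regression with heterogeneous response. arXiv:2212.04091.
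5. J. Chen. Optimal rate of convergence for finite mixture models. *Ann. Statist.* 23, 1995.
6. P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* 46, 2018.
7. N. Ho and X. Nguyen. Singularity structures and impacts on parameter estimation in finite mixtures of distributions. *SIAM J. Math. Data Sci.* 1, 2019.
8. S. L. Gordon, E. Jahn, B. Mazaheri, Y. Rabani and L. J. Schulman. Identification of mixtures of discrete product distributions in near-optimal sample and time complexity. arXiv:2309.13993.
9. A. Rotnitzky, D. R. Cox, M. Bottai and J. Robins. Likelihood-based inference with singular information matrix. *Bernoulli* 6, 2000.
10. S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.
11. A. Płoski. Multiplicity and the Łojasiewicz exponent. *Banach Center Publ.* 20, 1988.
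12. J. Gwoździewicz. The Łojasiewicz exponent of an analytic function at an isolated zero. *Comment. Math. Helv.* 74, 364–375, 1999.
13. N. E. Mnëv. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. *Lecture Notes in Math.* 1346, 1988.
14. R. Vakil. Murphy's law in algebraic geometry: badly-behaved deformation spaces. *Invent. Math.* 164, 2006.
15. J. Kollár. An effective Łojasiewicz inequality for real polynomials. *Period. Math. Hungar.* 38, 1999.
16. M. Leshno, V. Y. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 1993.
17. H. J. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks* 5, 1992.
18. K. Fukumizu. A regularity condition of the information matrix of a multilayer perceptron network. *Neural Networks* 9, 1996.
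19. S. Łojasiewicz. *Ensembles semi-analytiques*. IHÉS, 1965.
20. L. Schwartz. On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* 4, 1965.
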